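\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathcal X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\nor}[1]{\left\lVert #1\right\rVert}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\hi}[1]{\left|#1\right|_+}

\title{Simplex Coding: A Short Relaxation Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mroueh, Poggio, Rosasco
and Slotine on Fisher consistency and comparison inequalities for the simplex
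coding. For the two support vector machine losses, one line identifies the
minimizer and gives the comparison inequality at the same time. It uses only that
a number is at most its positive part and that a maximum is at least an average.
The classical plug-in argument handles least squares. We obtain the original
constants and check that they are optimal.
\end{abstract}

\section{Introduction}

Most classifiers are trained with a convex loss but judged by their probability
of error. A relaxation error analysis connects the two. It shows that minimizing
the expected loss leads to the Bayes rule ({\em Fisher consistency}), and that
nearly minimizing it leads to a nearly optimal rule (a {\em comparison
inequality}). For two classes there is a general theory \cite{BJM}. For more
classes, even consistency fails for several natural losses \cite{Zhang,TB}.

Mroueh, Poggio, Rosasco and Slotine \cite{MPRS} represent $T$ labels by the
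vertices of a regular simplex in $\R^{T-1}$. Their main result, Theorem~1 there,
gives both properties for a least squares loss and for two support vector machine
(SVM) losses. In this paper we prove it directly from the definitions.

The substance of the theorem is in the SVM case, where the conditional risk is a
nonsmooth function of $T$ coupled scores. We show that one never has to optimize
this function. It is a weighted sum of $T$ nonnegative hinges, and the Bayes label
has the smallest weight. Lower every weight to that value, except the weight of
the predicted label. The common part of the weights then pays for the loss of the
Bayes vertex, and the one remaining surplus pays for the excess probability of
error. This is display \eqref{key} below.

Section~\ref{sec:back} fixes notation and reviews earlier arguments, and
Section~\ref{sec:simp} recalls the coding and the losses. The results are stated
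in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. The proofs
use none of the cited results.

\section{Setting and Previous Work}\label{sec:back}

The input $X$ takes values in a measurable space $\XX$ and has law $\rho_\XX$.
The label $Y$ takes values in $\YY=\{1,\dots,T\}$, $T\ge2$, and
$\rho_y(x)=\mathbb P(Y=y\mid X=x)$. A measurable rule $g:\XX\to\YY$ has risk
\[
R(g)=\mathbb P(g(X)\ne Y)=\int\bigl(1-\rho_{g(x)}(x)\bigr)\,d\rho_\XX(x),
\]
which is smallest for the Bayes rule $b_\rho(x)=\argmax_y\rho_y(x)$. In every
$\argmax$, ties go to the smallest label. We write $\hi{t}=\max\{t,0\}$.

\medskip\noindent{\bf Previous Work on Fisher Consistency.}
The cone loss defined below is the multicategory SVM loss of Lee, Lin and Wahba
\cite{LLW} in other coordinates; see \cite{Pouliot}. Its minimizer is found in
\cite{LLW} in two steps. Scores below $-1/(T-1)$ are first eliminated by modifying
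the score vector, and the remaining linear problem is then solved. Liu \cite{Liu}
showed that imposing this lower bound on the scores makes the one-term hinge loss
consistent. This corresponds to the convex hull constraint on the half space loss.

\medskip\noindent{\bf Previous Work on Comparison Inequalities.}
The arXiv text of \cite{MPRS} announces tools from convex analysis and leaves its
proofs to a longer version. The excess risk for the loss of \cite{LLW} had been
studied in \cite{TvdG}, and several routes to a linear comparison inequality are
now known. \'Avila Pires, Szepesv\'ari and Ghavamzadeh \cite{PSG} compute
calibration functions for a family of such losses and extend them to the simplex
coding. This is refined in \cite{PS} into a reduction to a binary calibration
problem, under conditions to be verified for each loss. Duchi, Khosravi and Ruan
\cite{DKR} give a linear bound for cost-weighted hinge losses. Tan and Zhang
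\cite{TZ} give one for every loss whose minimal conditional risk is that of the
misclassification loss. Awasthi, Mao, Mohri and Zhong \cite{AMMZ} compare the
score vector with a competitor that differs from it at the predicted label and the
Bayes label; see also \cite{Zhong}.

These works have wider aims than ours. For the theorem of \cite{MPRS}, the gain
here is that we construct no modified score vector, solve no auxiliary
minimization problem and distinguish no sign patterns of the hinges. Nor do we
need the minimal risk in advance: it comes out of the same line as the comparison
inequality, and that line serves both SVM losses.

\section{Simplex Coding and Loss Functions}\label{sec:simp}

\begin{definition}[Simplex coding \cite{MPRS}]\label{def:code}
Label $y$ is coded by $c_y$, where $\CC=\{c_1,\dots,c_T\}\subset\R^{T-1}$ is a
set of unit vectors with $\sum_yc_y=0$ and $\scal{c_y}{c_j}=-\frac1{T-1}$ for
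$y\ne j$. A vector $u\in\R^{T-1}$ is decoded as $D(u)=\argmax_y\scal{c_y}{u}$.
\end{definition}

\noindent{\bf Loss Functions.}
The half space, cone and least squares losses are
\begin{align*}
\text{SH-SVM:}\quad V(y,u)&=\hi{1-\scal{c_y}{u}},\\
\text{SC-SVM:}\quad V(y,u)&=\sum_{j\ne y}\hi{\tfrac1{T-1}+\scal{c_j}{u}},\\
\text{S-LS:}\quad V(y,u)&=\nor{c_y-u}^2 .
\end{align*}
The expected loss of a measurable $f:\XX\to\R^{T-1}$ is
$\EE(f)=\mathbb E\,V(Y,f(X))$. We write $L^p$ for the space of such $f$ with
$\int\nor{f}^p d\rho_\XX<\infty$.

\begin{remark}[Related approaches]
The functions $h_j$ in our proof are rescaled barycentric coordinates. The fact
that multiclass hinge losses become linear on a simplex, where different ones
coincide, is used in \cite{LLW,Liu,TZ}. Our least squares argument is the usual
one for plug-in rules \cite[Chapter~2]{DGL}, and its refinement under a noise
condition uses the thresholding idea of \cite{BJM}. What we offer is the
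derivation of the SVM results from the single estimate \eqref{key}. An estimate
this elementary may have been noticed before; in particular, we have not compared
it with the longer version of \cite{MPRS} or with the supplements of
\cite{DKR,TZ}.
\end{remark}

\section{Relaxation Error Bounds}\label{sec:theory}

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 1]{MPRS}}]\label{thm:main}
Take one of the three losses, with $p,K,f_\rho,C_T,\alpha$ as in
Table~\ref{tab}, and let $\FF=\{f\in L^p : f(x)\in K\text{ a.s.}\}$. Then $\EE$
is finite, convex and continuous on $L^p$, and the following hold.
\begin{enumerate}
\item The function $f_\rho$ belongs to $\FF$, minimizes $\EE$ over $\FF$, and
satisfies $D(f_\rho)=b_\rho$.
\item Every $f\in\FF$ satisfies
$R(D(f))-R(D(f_\rho))\le C_T\,(\EE(f)-\EE(f_\rho))^\alpha$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
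\begin{tabular}{|l|c|c|c|c|c|}
\hline
Loss & $p$ & $K$ & $f_\rho$ & $C_T$ & $\alpha$\\\hline
SH-SVM & $1$ & $\conv(\CC)$ & $c_{b_\rho}$ & $T-1$ & $1$\\\hline
SC-SVM & $1$ & $\R^{T-1}$ & $c_{b_\rho}$ & $T-1$ & $1$\\\hline
S-LS & $2$ & $\R^{T-1}$ & $\sum_y\rho_yc_y$ & $\sqrt{2(T-1)/T}$ & $1/2$\\\hline
\end{tabular}
\caption{Constraint sets, minimizers and constants in Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

For least squares, the exponent improves when the two most likely labels are
rarely close in probability.

\begin{definition}[Noise condition]\label{def:noise}
Let $\gamma(x)=\min_{j\ne b_\rho(x)}\bigl(\rho_{b_\rho(x)}(x)-\rho_j(x)\bigr)$.
The noise condition with parameters $q>0$ and $B_q$ holds if
$\rho_\XX(\gamma\le s)\le B_qs^q$ for all $s\in[0,1]$.
\end{definition}

This is the condition of \cite{MPRS}, since for S-LS identity \eqref{bary} below
gives $\frac{T-1}{T}\scal{c_i-c_j}{f_\rho}=\rho_i-\rho_j$.

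\begin{theorem}\label{thm:noise}
Under the noise condition, the S-LS loss satisfies, for all $f\in L^2$,
\[
R(D(f))-R(D(f_\rho))\le 2B_q^{\frac1{q+2}}
\left(\frac{2(T-1)}{T}\bigl(\EE(f)-\EE(f_\rho)\bigr)\right)^{\frac{q+1}{q+2}}.
\]
\end{theorem}

This implies Theorem~2 of \cite{MPRS}, which has the larger factor
$(2\sqrt{B_q+1})^{\frac{2q+2}{q+2}}$ in front.

\begin{remark}[Other minimizers]
For the SVM losses the minimizer need not be unique, for instance when two labels
tie. By part 2 of Theorem~\ref{thm:main}, every minimizer $f$ has
$R(D(f))=R(b_\rho)$. So $D(f(x))$ is almost surely a most likely label, and it
equals $b_\rho(x)$ almost everywhere on the set where that label is unique.
\end{remark}

\begin{remark}[The constants $C_T$ are optimal]
Let $\XX$ be a single point. For the SVM losses take $\rho_1=0$,
$\rho_2=\dots=\rho_T=\frac1{T-1}$ and $f=0$. Then $D(f)=1$ and the excess risk
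is $\frac1{T-1}$, while $\EE(f)=1$ and
$\EE(f_\rho)=\frac{T}{T-1}\cdot\frac{T-2}{T-1}=1-\frac1{(T-1)^2}$. For S-LS take
$\rho_2=1$ and $f=(c_1+c_2)/2$. Then $D(f)=1$, the excess risk is $1$, and the
excess loss is $\nor{c_1-c_2}^2/4=\frac{T}{2(T-1)}$. In each case part 2 holds
with equality.
\end{remark}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=\frac T{T-1}$ and $h_j(u)=\frac1{T-1}+\scal{c_j}{u}$, so that
$D(u)=\argmax_jh_j(u)$. The code vectors sum to zero, and a maximum is at least
an average. Hence
\begin{equation}\label{avg}
\sum_jh_j(u)=\kappa,\qquad h_{D(u)}(u)\ge\frac1{T-1}.
\end{equation}
The affine function $h_j$ equals $\kappa$ at $c_j$ and $0$ at the other code
vectors, so
\begin{equation}\label{bary}
h_j\Bigl(\sum_yw_yc_y\Bigr)=\kappa w_j\qquad\text{for every probability vector }w.
\end{equation}
In particular $D(\sum_yw_yc_y)=\argmax_yw_y$, which gives $D(f_\rho)=b_\rho$ in
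all three rows of the table. Each $f_\rho$ is measurable with values in
$\conv(\CC)$, so it belongs to $\FF$.

Fix $f\in\FF$. At a point $x$, which we drop from the notation, let
\[
u=f(x),\quad d=D(u),\quad b=b_\rho(x),\quad \delta=\rho_b-\rho_d\ge0,\quad
L(\cdot)=\sum_y\rho_yV(y,\cdot).
\]
Then $\EE(f)=\int L(u)\,d\rho_\XX$ and
$R(D(f))-R(b_\rho)=\int\delta\,d\rho_\XX$.

\medskip\noindent{\bf SC-SVM.}
The hinge $\hi{h_j(u)}$ is paid unless the label is $j$, so it has weight
$1-\rho_j$ in $L(u)$. All these weights are at least $1-\rho_b\ge0$, and the one
with $j=d$ equals $1-\rho_b+\delta$. By $\hi t\ge t$ and \eqref{avg},
\begin{equation}\label{key}
L(u)=\sum_j(1-\rho_j)\hi{h_j(u)}
\;\ge\;(1-\rho_b)\sum_j\hi{h_j(u)}+\delta\hi{h_d(u)}
\;\ge\;(1-\rho_b)\kappa+\frac{\delta}{T-1}.
\end{equation}
By \eqref{bary}, $(1-\rho_b)\kappa=L(c_b)$. Integration therefore gives
\[
\EE(f)-\EE(f_\rho)\ge\frac{R(D(f))-R(b_\rho)}{T-1}\ge0,
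\]
which proves parts 1 and 2 together.

\medskip\noindent{\bf SH-SVM.}
On $\conv(\CC)$ every $h_j$ is nonnegative by \eqref{bary}, so there
\[
0\le\sum_{j\ne y}\hi{h_j(u)}=\kappa-h_y(u)=1-\scal{c_y}{u}.
\]
The two SVM losses thus agree on $\conv(\CC)$. Since $f$ and $f_\rho$ take
values in this set almost surely, the previous case applies.

\medskip\noindent{\bf S-LS.}
Let $m=f_\rho(x)=\sum_y\rho_yc_y$. Expanding the square gives
$L(u)=L(m)+\nor{u-m}^2$, which proves part 1. Next use \eqref{bary}, then
$\scal{c_b-c_d}{u}\le0$, and then $\nor{c_b-c_d}^2\le2\kappa$:
\[
\kappa\delta=\scal{c_b-c_d}{m}\le\scal{c_b-c_d}{m-u}\le\sqrt{2\kappa}\,\nor{m-u}.
\]
Squaring and integrating, we obtain part 2:
\begin{equation}\label{square}
\Bigl(\int\delta\,d\rho_\XX\Bigr)^2\le\int\delta^2\,d\rho_\XX
\le\frac2\kappa\bigl(\EE(f)-\EE(f_\rho)\bigr).
\end{equation}

\noindent{\bf Convexity and Continuity.}
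Each $V(y,\cdot)$ is convex, hence so is $\EE$. Both SVM losses are
$(T-1)$-Lipschitz on $\R^{T-1}$ and equal $1$ at the origin, so $\EE$ is finite
and Lipschitz on $L^1$. For S-LS, $f_\rho$ is bounded and
$\EE(f)=\EE(f_\rho)+\nor{f-f_\rho}_{L^2}^2$, which is finite and continuous on
$L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $\varepsilon$ be the right-hand side of \eqref{square}. If $\varepsilon=0$
the claim follows from \eqref{square}, so assume $\varepsilon>0$. Since
$\gamma\le1$, the noise condition at $s=1$ gives $B_q\ge1$, and the condition
therefore holds for all $s>0$. If $0<\delta\le s$, then $d\ne b$ and
$\gamma\le\delta\le s$. If $\delta>s$, then $\delta\le\delta^2/s$. Thus
$\delta\le s\mathbf 1_{\{\gamma\le s\}}+\delta^2/s$ everywhere, and
\eqref{square} gives
\[
\int\delta\,d\rho_\XX\le B_qs^{q+1}+\varepsilon/s .
\]
For $s=(\varepsilon/B_q)^{1/(q+2)}$, both terms on the right equal
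$B_q^{1/(q+2)}\varepsilon^{(q+1)/(q+2)}$.
\end{proof}

\end{document}
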